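# How Much Experience Can an Empirical Test Certify?

Claude

*Autonomous unpublished manuscript*

**Abstract**

An expert announces a theory of a stochastic process and is tested on one path of it. Some tests pass the true theory and can reject an expert who knows nothing. I consider an expert who does not know the process but has seen finitely many complete, independent past runs of it. Tests and strategies are Borel, and the expert's risk is his worst case over all processes. Against any test that rejects in finite time, the freedom to consult any finite number of runs is worth exactly as much as one integer sent by someone who knows the process. Some tests defeat every such expert. Others separate an expert with $m$ runs from one with $Km$ runs, with errors at most $\delta$ and $K$ depending only on $\delta$. No test does this with $K$ of smaller order than $1/\delta$.

## 1. Introduction

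Alice is offered a theory, that is, a probability distribution over infinite sequences of 0's and 1's. She will observe one sequence and then judge the theory. The usual formulation has two types of expert, one who knows the data generating process and one who knows nothing. A third type is at least as natural. He has no theory, but he has records of earlier, independent runs of the same process, and he uses them strategically. Call him experienced. Can Alice tell experience from knowledge? Can she tell more experience from less?

Here is an example. Alice reads from the theory a deadline by which the first 1 should have appeared, if it appears at all. She rejects the theory if the first 1 comes later. The true theory passes with high probability. An ignorant expert cannot protect himself, since however he randomizes, the first 1 may be later than almost all of his deadlines. An expert with $m$ past runs simply names the longest wait he has seen, and he fails with probability at most $1/(m+1)$. This test screens out ignorance, but a little experience passes it.

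The literature has concentrated on ignorance. Foster and Vohra (1998) show that an ignorant expert can be calibrated. Sandroni (2003), Olszewski and Sandroni (2008) and Shmaya (2008) show that he can pass large classes of tests that pass the truth. Sandroni (2004) claims the same for every test that rejects in finite time. His argument is correct at each bounded horizon, but the limit of the strategies he obtains need not be countably additive, and the claim is false. Dekel and Feinberg (2006), under the continuum hypothesis, and Olszewski and Sandroni (2009), without it, construct tests that an ignorant expert cannot pass. The example above is the simplest case of the latter construction. These results do not say how much an expert must know in order to pass.

I answer that question for knowledge obtained from past runs. No restriction is placed on the process. Tests and strategies are Borel, and an expert's risk is his largest probability of failure over all processes.

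The first result concerns an expert who may consult runs one at a time until he is satisfied. Against any test that rejects in finite time, his lowest risk equals that of an ignorant expert who receives one integer from an informed adviser. A run contains infinitely much information, and yet finitely many runs do no more than a finite message. It follows that if such a test can refute every ignorant expert with certainty, it leaves no guarantee to an experienced one.

The second result concerns a fixed number $m$ of runs. Against a test with $d$ consecutive deadlines, the lowest risk is $\min\{1,d/m\}$ up to a constant factor, and it tends to one as $d/m$ grows. So Alice, who observes a single path, can screen experts by the size of their data sets, up to a constant factor.

The third result shows that no test is much finer. Going from $m$ runs to $k$ runs divides the risk by at most a constant times $k/m$.

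The closest work outside this literature is Ben-David, Hrubeš, Moran, Shpilka and Yehudayoff (2019). They study the choice, from a sample, of a set of high probability. For finite subsets of $[0,1]$, finitely supported distributions and unrestricted learners, they show that solvability is independent of the usual axioms (ZFC). Hart (2019) observes that the selection maps involved cannot be Borel. Proposition 4 below adapts their idea to show that my Borel assumption is needed.

Section 2 gives the model, the results and informal explanations. Section 3 concludes, and Section 4 contains the proofs.

## 2. Model and Results

Let $\Omega=\{0,1\}^\infty$ be the set of paths, with dates $1,2,\dots$ and the product topology. Let $\Delta(\Omega)$ be the compact metrizable space of probability measures on $\Omega$, with the weak topology. I write $P$ for an announced theory and $Q$ for the true process. A set is of *first category* if countably many nowhere dense sets cover it.

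**Definition 1.** A *test* is a Borel function $T:\Omega\times\Delta(\Omega)\to\{0,1\}$. Its rejection sets are $R_P=\{w\mid T(w,P)=0\}$. It *passes the truth with probability $1-\varepsilon$* if $P(R_P)\le\varepsilon$ for all $P$. It *rejects in finite time* if every $R_P$ is open.

A *mixed strategy* is a Borel probability measure $\zeta$ on $\Delta(\Omega)$. Its probability of rejection under $Q$ is
$$\ell(\zeta,Q)=\int Q(R_P)\,\zeta(dP).$$

Let $x_0,x_1,x_2,\dots$ be independent paths with law $Q$. Alice tests the expert on $x_0$. The paths $x_1,x_2,\dots$ are the *past runs*.

**Definition 2.** A *procedure* $f$ is a sequence of Borel kernels $f_n$, $n\ge0$, from $\Omega^n$ to nonnegative measures on $\Delta(\Omega)$, such that $\sum_n f_n(x_1,\dots,x_n)(\Delta(\Omega))\le1$ for every sequence of runs. It passes with probability
$$\pi_f(Q)=\sum_{n\ge0}\int f_n(x_1,\dots,x_n)\{P\mid T(x_0,P)=1\}\,dQ^{n+1}.$$
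Its *risk* is $\sup_Q(1-\pi_f(Q))$. Let $r_*(T)$ be the infimum of the risk over all procedures. Let $r_m(T)$ be the infimum over *$m$-run procedures*, those for which $f_m$ always has mass one.

Here $f_n(x_1,\dots,x_n)(B)$ is the probability that the expert stops after $n$ runs and announces a theory in $B$. An expert who never stops fails. The ignorant expert has risk $r_0$, and $r_0\ge r_1\ge\dots\ge r_*$.

**Definition 3.** The *risk with advice* and the *local risk* are
$$r_{\rm adv}(T)=\inf_{\zeta_1,\zeta_2,\dots}\ \sup_Q\ \inf_j\ \ell(\zeta_j,Q),\qquad r_{\rm loc}(T)=\sup_C\ \inf_{O,\,\zeta}\ \sup_{Q\in O\cap C}\ell(\zeta,Q).$$
Here $C$ ranges over the nonempty closed subsets of $\Delta(\Omega)$, and $O$ over the open sets that meet $C$.

In the first expression, an ignorant expert prepares a list of mixed strategies, and an adviser who knows $Q$ tells him which one to use. The second expression involves neither runs nor lists. It asks whether every closed set of processes has a relatively open part on which one mixed strategy does well.

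**Proposition 1.** *If $T$ rejects in finite time, then $r_*(T)=r_{\rm adv}(T)=r_{\rm loc}(T)$.*

An experienced expert can replace the adviser by trying the strategies on the list against his records. The substance of the proposition is the converse. If no list works, there is a closed set of processes on which each mixed strategy does well only on a nowhere dense part. Inside it one can find a continuum of processes such that runs from any finitely many of them are useless to the expert against any other. Nature averages these processes. Every run, including Alice's, then comes from a different component.

**Corollary 1.**

*(a) Suppose that $T$ rejects in finite time and that each mixed strategy is rejected with probability one on some path. Then $r_*(T)=1$.*

*(b) Suppose that each mixed strategy is rejected with probability one outside a first category set of paths. Then each procedure $f$ has $\pi_f(Q)=0$ outside a first category set of processes $Q$.*

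The global category test of Olszewski and Sandroni (2009) satisfies the hypothesis of (b), by their Theorem 1.

I now turn to degrees of experience. Fix $\varepsilon\in(0,1)$. Let $\nu(t,w)$ be the date of the first 1 in $w$ after date $t$, and put $\nu(t,w)=t+1$ if there is none.

**Definition 4.** The *deadlines* of a theory $P$ are $a_0=0$ and
$$a_i=\min\{t>a_{i-1}\mid P\{w\mid\nu(a_{i-1},w)>t\}\le\varepsilon2^{-i}\}.$$
For $d\in\{1,2,\dots,\infty\}$, the test $T_d$ rejects $P$ at $w$ if $\nu(a_{i-1},w)>a_i$ for some integer $1\le i\le d$.

So $T_d$ rejects when one of the first $d$ windows $(a_{i-1},a_i]$ contains no 1 and a 1 appears later. It is Borel, rejects in finite time, and passes the truth with probability $1-\varepsilon$. The expert can obtain any increasing sequence of deadlines by announcing the point mass on the path whose 1's occur at exactly those dates.

**Proposition 2.**

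*(a) $r_m(T_1)=1/(m+1)$ for all $m\ge0$.*

*(b) For all integers $d,m\ge1$ and all $\beta\in(0,1/8]$,*
$$(1-2\beta)\left(1-e^{-\beta d/(8m)}\right)\ \le\ r_m(T_d)\ \le\ \frac d{m+1}.$$
*In particular, $r_m(T_d)\ge\frac1{100}\min\{1,d/m\}$.*

*(c) $T_\infty$ satisfies the hypotheses of both parts of Corollary 1.*

The upper bound comes from waiting, $d$ times in a row, for the slowest past run. The lower bound is harder, because the expert sees his runs in full and may place his windows anywhere. Nature divides time into slots, and lets each path have 1's only in a random set of slots. The set is thick enough that $m$ runs usually share a slot. Nature fills that slot so as to force the expert's last deadline to fall no later than its end. The set also has gaps at every scale, so that a fresh path misses one of any $d$ windows with probability of order $\min\{1,d/m\}$.

**Proposition 3.** *For every test $T$ and all $0\le m<k$,*
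$$r_m(T)\le\frac{4k}{m+1}\,r_k(T).$$
*The factor $4k/(m+1)$ can be replaced by $k+1$ if $m=0$, and by $(1-m^{-1/3})^{-2}\,k/m$ if $m\ge2$.*

By Proposition 2(a), the factor for $m=0$ is the best possible, and the last factor is asymptotically the best possible as $m\to\infty$. The proof lets the less experienced expert pad his records with runs simulated from the process that is worst for the more experienced one.

**Corollary 2.** *Let $\delta\in(0,1/2)$. There is an integer $K$, depending only on $\delta$, such that for every $m\ge1$ some test $T_d$ has $r_m\ge1-\delta$ and $r_{Km}\le\delta$. Conversely, if any test has $r_m\ge1-\delta$ and $r_k\le\delta$, then $k\ge(m+1)(1-\delta)/(4\delta)$.*

The last result shows that Proposition 1 needs the unbounded number of runs, rejection in finite time, and Borel procedures.

**Proposition 4.**

*(a) There is a test that rejects in finite time, passes the truth with probability $1-\varepsilon$, and has $r_m=1$ for every $m$ but $r_*=0$.*

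*(b) There is a test that passes the truth with probability one and has $r_m\le1/(m+1)$ for every $m$ but $r_{\rm adv}=1$.*

*(c) Suppose that procedures need only be universally measurable. Under the continuum hypothesis, for each $m\ge1$ some $m$-run procedure has risk at most $2/(m+1)$ against $T_\infty$. If ZFC is consistent, it is also consistent that every $m$-run procedure, for every $m$, has risk one against $T_\infty$.*

## 3. Conclusion

A test that passes the truth can certify more than the absence of ignorance. Among experts who use Borel procedures and guard against the worst process, it can require a data set of any prescribed order of magnitude, or more than any finite data set provides. For tests that reject in finite time, finite experience achieves exactly what a finite message from an informed adviser achieves.

These are worst-case statements. As in the earlier literature, the process that exposes an expert depends on his strategy, and rejection may come arbitrarily late. I have not characterized $\lim_m r_m$ for a general test, nor found the best factor in Proposition 3 for each $m\ge1$.

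## 4. Proofs

I use three facts about Polish spaces (Kechris (1995), 8.26, 8.41 and 19.1).

* **Baire property.** A Borel set that is not of first category contains some nonempty open set, up to a first category set.
* **Kuratowski–Ulam.** A Borel subset of $Z\times Z'$ is of first category if all of its sections in $Z$ are.
* **Mycielski.** Let $Z$ be nonempty and without isolated points, and let $E_n\subset Z^{n+1}$, $n\ge0$, be of first category. Then there is a Cantor set $Y\subset Z$ such that no tuple of distinct points of $Y$ belongs to any $E_n$.

If $T$ rejects in finite time, then $Q\mapsto Q(R_P)$ is lower semicontinuous. By Fatou's lemma, so is $Q\mapsto\ell(\zeta,Q)$.

### Proof of Proposition 1

*Step 1: $r_*\le r_{\rm adv}$.* This is the dynamic sampling idea of Linial, Mansour and Rivest (1991).

Let $a>r_{\rm adv}$ and $\delta>0$. Take a list such that every $Q$ has some $j$ with $\ell(\zeta_j,Q)\le a$. The function $g_j(w)=\zeta_j\{P\mid w\in R_P\}$ is Borel, takes values in $[0,1]$, and has mean $\ell(\zeta_j,Q)$ under $Q$.

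At stage $j=1,2,\dots$, the expert averages $g_j$ over $\lceil2^j/\delta^3\rceil$ fresh runs. If the average is at most $a+\delta$, he stops and uses $\zeta_j$. By Chebyshev's inequality, with probability at least $1-\delta$ all the averages are within $\delta$ of their means. In that event he stops, at a stage with $\ell(\zeta_j,Q)\le a+2\delta$. His risk is at most $a+3\delta$.

*Step 2: $r_{\rm adv}\le r_{\rm loc}$.* Let $a>r_{\rm loc}$. Call an open set $O\subset\Delta(\Omega)$ *covered* if some countable list contains, for each $Q\in O$, a $\zeta$ with $\ell(\zeta,Q)\le a$. The union $U$ of all covered sets is the union of countably many of them, so it is covered.

Suppose that $C=\Delta(\Omega)\setminus U$ is nonempty. Since $a>r_{\rm loc}$, there are an open $O$ meeting $C$ and a $\zeta$ with $\ell(\zeta,\cdot)\le a$ on $O\cap C$. Adding $\zeta$ to the list for $U$ shows that $O$ is covered. Then $O\subset U$, a contradiction. Hence $U=\Delta(\Omega)$ and $r_{\rm adv}\le a$.

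*Step 3: $r_{\rm loc}\le r_*$.* Let $a<r_{\rm loc}$. There is a nonempty closed $C$ such that, for every $\zeta$, the set
$$\{Q\in C\mid\ell(\zeta,Q)\le a\}\tag{4.1}$$
has empty interior in $C$. By lower semicontinuity this set is closed, so it is nowhere dense in $C$.

Let $Z=C\times\{0,1\}^\infty$, a compact metrizable space without isolated points. Write $Q_z$ for the first coordinate of $z\in Z$.

Fix a procedure $f$. For $z_1,\dots,z_n\in Z$, define a measure on $\Delta(\Omega)$ by
$$\zeta_n(z_1,\dots,z_n)=\int f_n(x_1,\dots,x_n)\,Q_{z_1}(dx_1)\cdots Q_{z_n}(dx_n).$$
Let $M_n(z_1,\dots,z_n)$ be its total mass, and put
$$p_n(z_0,\dots,z_n)=\int\big(1-Q_{z_0}(R_P)\big)\,\zeta_n(z_1,\dots,z_n)(dP).$$
Both functions are Borel. So is the set
$$E_n=\{(z_0,\dots,z_n)\mid p_n>(1-a)M_n\}.$$

Fix $z_1,\dots,z_n$. If $M_n=0$, the corresponding section of $E_n$ is empty. Otherwise every $z_0$ in the section has $Q_{z_0}$ in the set (4.1) for $\zeta=\zeta_n/M_n$, so the section is nowhere dense. By the Kuratowski–Ulam theorem, $E_n$ is of first category.

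Take the Cantor set $Y$ given by Mycielski's theorem and a nonatomic probability measure $\lambda$ on it. Independent draws from $\lambda$ are almost surely distinct, so $\lambda^{n+1}(E_n)=0$ for all $n$. Let $\bar Q=\int Q_z\,\lambda(dz)$. Independent runs of $\bar Q$ are obtained by drawing independent points $z_i$ from $\lambda$ and then $x_i$ from $Q_{z_i}$. Therefore
$$\pi_f(\bar Q)=\sum_n\int p_n\,d\lambda^{n+1}\le(1-a)\sum_n\int M_n\,d\lambda^n\le1-a,$$
because the last sum is the probability that $f$ stops under $\bar Q$. Thus $f$ has risk at least $a$. ∎

**Remark 1.** Step 3 can treat countably many procedures at once, by taking the unions of their sets $E_n$. So advice and experience together are worth no more than either alone.

### Proof of Corollary 1

(a) Given a list $(\zeta_j)$, take a path $w$ on which $\sum_j2^{-j}\zeta_j$ is rejected with probability one. Every $\zeta_j$ is then rejected with probability one under the point mass on $w$. So $r_{\rm adv}=1$, and Proposition 1 applies.

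(b) Consider the set of $(x_0,\dots,x_n)$ with $f_n(x_1,\dots,x_n)\{P\mid T(x_0,P)=1\}>0$. It is Borel, and its sections in $x_0$ are of first category. It is therefore contained in a countable union of closed nowhere dense sets $F\subset\Omega^{n+1}$. It suffices to show that $\{Q\mid Q^{n+1}(F)<\delta\}$ is open and dense, for each such $F$ and each $\delta>0$.

It is open because $F$ is closed. For density, note that a given nonempty open subset of $\Delta(\Omega)$ contains the empirical measure of $M$ paths for all large $M$. Move these paths slightly, so that no tuple with distinct indices lies in $F$. The new empirical measure satisfies $Q^{n+1}(F)\le(n+1)^2/M$. ∎

### Proof of Proposition 2

The lower bound rests on a finite version of the random cutouts of Mandelbrot (1972).

**Lemma 1.** *Let $d,m\ge1$, $\beta\in(0,1/8]$ and $N=4^d$. There is a random subset $X$ of $\{1,\dots,N\}$ with the following properties.*

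*(i) With probability at least $1-2\beta$, $m$ independent copies of $X$ have a common element.*

*(ii) For any $1\le s_0\le s_1\le\dots\le s_d\le N$, the probability that $X$ meets all of the intervals $[s_{i-1},s_i]$ is at most $e^{-\beta d/(8m)}$.*

**Proof.** For $0\le j<d$, divide $\{1,\dots,N\}$ into consecutive *blocks of level $j$*, each with $4^j$ elements, and number them from the left. A *cut of level $j$* is the union of two adjacent blocks of level $j$. The whole set is the only block, and the only cut, of level $d$. Remove each cut independently with probability $1-e^{-\beta/m}$. Let $X$ consist of the elements that lie in no removed cut.

(i) A given cut is spared in all $m$ copies with probability $e^{-\beta}$. Call a block *clear* if every cut of its level that contains it is spared in all the copies. If the blocks of all levels that contain an element are clear, that element is common to the copies.

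Below level $d$, each block lies in at most two cuts of its level, and each cut contains exactly one even-numbered block of its level. Hence the even-numbered blocks are clear independently, each with probability at least $q=e^{-2\beta}$.

Start from the whole set, and repeatedly pass to the second and fourth sub-blocks, keeping those that are clear. This process dominates a branching process with offspring law Binomial$(2,q)$. The extinction probability of the latter is
$$\left(\frac{1-q}q\right)^2=(e^{2\beta}-1)^2\le(2.5\beta)^2\le\beta.$$
Independently, the whole set is clear with probability $e^{-\beta}$. A common element therefore exists with probability at least $e^{-\beta}(1-\beta)\ge1-2\beta$.

(ii) It suffices to find at least $d/8$ distinct cuts, each containing one of the intervals, since all of these cuts must be spared. If some interval is a single element, it lies in a cut of every level, and we are done.

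Otherwise, for each $i$ choose $j\in\{0,\dots,d\}$ with $4^{j-1}<s_i-s_{i-1}\le4^j$. The interval $[s_{i-1},s_i]$ lies in some cut of level $j$. Assign it to that cut. The intervals overlap only at endpoints, and a cut of level $j$ has diameter less than $2\cdot4^j$. So fewer than eight intervals are assigned to any one cut. ∎

*Lower bound in (b).* Fix an $m$-run procedure $f$ and $\delta\in(0,1)$. For $x=(x_1,\dots,x_m)$, let $H(x)$ be the least $t$ such that, with $f_m(x)$-probability at least $1-\delta$, the last deadline checked by the test is at most $t$. The function $H$ is Borel and integer valued.

I construct dates $d=t_0<t_1<\dots<t_N$, and a path $w^A$ for each $A\subset\{1,\dots,N\}$. Call $(t_{s-1},t_s]$ *slot $s$*. The construction will have three properties:

1. $w^A$ is 0 up to date $t_0$, and in every slot $s\notin A$;
2. $H(w^{A_1},\dots,w^{A_m})\le t_N$ whenever $A_1\cap\dots\cap A_m\ne\emptyset$;
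3. each $w^A$ has infinitely many 1's.

Begin every path with $t_0$ zeros. Suppose that all paths have been defined up to $t_{s-1}$. Treat, one after another, the finitely many tuples $(A_1,\dots,A_m)$ whose least common element is $s$.

For such a tuple, regard $H(w^{A_1},\dots,w^{A_m})$ as a function of the paths indexed by the distinct sets among $A_1,\dots,A_m$. Its domain is the product of the cylinders determined by their current prefixes. By the Baire category theorem, one of its level sets is not of first category. By the Baire property, there is a smaller product of cylinders on which the function is constant outside a first category set. Extend these prefixes accordingly. This respects property 1, because $s\in A_j$ for every $j$. Then pad all prefixes with zeros to a common length.

When all these tuples have been treated, add further zeros up to a date $t_s>t_{s-1}$ that exceeds every constant obtained so far.

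After slot $N$, choose the continuations of all the paths jointly. They must avoid finitely many first category sets, one for each tuple treated, and the first category set on which some path has finitely many 1's. The Baire category theorem allows this, and properties 1–3 follow.

Let $Q$ be the law of $w^X$, with $X$ as in Lemma 1. Write $x_j=w^{X_j}$, where $X_0,\dots,X_m$ are independent copies of $X$. By Lemma 1(i) and property 2, the last checked deadline is at most $t_N$ with probability at least $(1-2\beta)(1-\delta)$.

The announced theory is independent of $X_0$. Fix one whose last checked deadline is at most $t_N$. If $a_1\le t_0$, it is rejected, by properties 1 and 3. Otherwise let $s_0=1$, and let $s_i$ be the slot containing $a_i$, for $1\le i\le d$. If $X_0$ misses $[s_{i-1},s_i]$, then $x_0$ has no 1 in $(a_{i-1},a_i]$, and by property 3 the theory is rejected. By Lemma 1(ii), this happens for some $i$ with probability at least $1-e^{-\beta d/(8m)}$.

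Letting $\delta\to0$ gives the lower bound. With $\beta=1/8$, the bound is $\frac34(1-e^{-d/(64m)})$, which is at least $\frac1{100}\min\{1,d/m\}$.

*Upper bound in (b).* This is a leave-one-out argument, familiar from sample compression (Floyd and Warmuth (1995)). The expert sets
$$a_i=\max_{1\le j\le m}\nu(a_{i-1},x_j).$$
Carry out the same recursion with all the paths $x_0,\dots,x_m$. Call an index *essential* if it is the only maximizer at one of the first $d$ steps. There are at most $d$ essential indices, so by symmetry the index $0$ is essential with probability at most $d/(m+1)$. If it is not essential, the two recursions give the same first $d$ deadlines, and the expert passes on $x_0$.

*Part (a).* The upper bound is trivial for $m=0$ and was just shown for $m\ge1$. For the lower bound, fix an $m$-run procedure, $\delta>0$ and $M$. Choose successively paths $w^1,\dots,w^M$, where $w^j$ has a single 1. Place that 1 so late that, for every $m$-tuple of runs from $\{w^1,\dots,w^{j-1}\}$, it comes after the expert's first deadline with probability at least $1-\delta$.

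Let $Q$ choose among these paths by a uniform index. As $M\to\infty$, the probability that the index of $x_0$ exceeds those of $x_1,\dots,x_m$ tends to $1/(m+1)$. So the risk is at least $(1-\delta)/(m+1)$.

*Part (c).* Fix $\zeta$ and $\delta>0$. The set of paths on which $\zeta$ is rejected with probability greater than $1-\delta$ is open, by lower semicontinuity. It is also dense. Indeed, given a history of length $t$, choose $t'$ such that $(t,t']$ contains a whole window with $\zeta$-probability greater than $1-\delta$. Continue the history with zeros up to $t'$, followed by a 1. Now intersect these sets over $\delta=1/n$. ∎

### Proof of Proposition 3

Fix a $k$-run procedure $f$. Put $L(Q)=1-\pi_f(Q)$ and $\bar L=\sup_QL(Q)$. Given $\eta>0$, choose $\bar Q$ with $L(\bar Q)\ge\bar L-\eta$. Fix $\theta\in(0,1)$, and let $b$ be the probability that a Binomial$(k,\theta)$ variable is at most $m$.

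Define an $m$-run procedure $f'$ as follows. The expert marks each of $k$ positions independently with probability $\theta$, conditional on at most $m$ being marked. He fills the marked positions with his own runs, using each at most once. He fills the others with independent draws from $\bar Q$, and applies $f$. Let $L'(Q)=1-\pi_{f'}(Q)$.

Now let $f$ face the process $(1-\theta)\bar Q+\theta Q$. Each of $x_0,\dots,x_k$ comes from the component $Q$ independently with probability $\theta$. Consider two disjoint events.

* No path comes from $Q$. This has probability $(1-\theta)^{k+1}$, and $f$ then fails with probability $L(\bar Q)$.
* The path $x_0$ and at most $m$ others come from $Q$. This has probability $\theta b$, and $f$ then fails with probability $L'(Q)$.

Hence $\bar L\ge(1-\theta)^{k+1}(\bar L-\eta)+\theta b\,L'(Q)$ for every $Q$. Since $\eta$ and $f$ are arbitrary,
$$r_m(T)\le\frac{1-(1-\theta)^{k+1}}{\theta b}\,r_k(T).\tag{4.2}$$

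For $\theta=(m+1)/(2k)$, Markov's inequality gives $b\ge1/2$, which yields the first factor. For $m=0$ we have $b=(1-\theta)^k$, and the factor in (4.2) tends to $k+1$ as $\theta\to0$. For $m\ge2$, take $\theta=(m-m^{2/3})/k$. Chebyshev's inequality gives $b\ge1-m^{-1/3}$, which yields the last factor. ∎

### Proof of Corollary 2

Let $D=\lceil32\delta^{-1}\log(2/\delta)\rceil$ and $K=\lceil D/\delta\rceil$. Apply Proposition 2(b) with $d=Dm$ and $\beta=\delta/4$. It gives $r_m\ge(1-\delta/2)^2\ge1-\delta$ and $r_{Km}\le\delta$. In the converse statement, $r_k<r_m$ implies $k>m$, and Proposition 3 applies. ∎

### Proof of Proposition 4

(a) Let the test check the first $a_1$ windows of the announced theory. There are countably many finite sequences of deadlines. For each $Q$ and $\eta>0$, Definition 4 with $\eta$ in place of $\varepsilon$ gives one whose rejection probability under $Q$ is at most $\eta$. So $r_{\rm adv}=0$, and hence $r_*=0$.

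The proof of the lower bound in Proposition 2(b) applies to this test without change, for every $d$. Indeed, either $a_1\le t_0=d$ and the theory is rejected, or more than $d$ windows are checked. Let $d\to\infty$ and then $\beta\to0$. This gives $r_m=1$ for $m\ge1$, and hence for $m=0$.

(b) Let $\tau_n(w)$ be the date of the $n$-th 1 in $w$, or $0$ if there is none. Let $h_P(n)$ be the least $t\ge0$ with $P\{\tau_n>t\}\le2^{-n}$. Reject $P$ at $w$ if $\tau_n(w)>h_P(n)$ for all large $n$. By the Borel–Cantelli lemma, the truth passes with probability one.

An expert with $m\ge1$ runs announces their empirical measure. He is rejected only if, for all large $n$, $\tau_n(x_0)>\tau_n(x_j)$ for every $j\ge1$. At most one of the $m+1$ paths can exceed the others in this way. So $r_m\le1/(m+1)$.

Given a list $(\zeta_j)$, let $\zeta=\sum_j2^{-j}\zeta_j$. Choose $g(n)$ with $\zeta\{P\mid h_P(n)\ge g(n)\}\le2^{-n}$. On a path with $\tau_n\ge g(n)$ for all $n$, every $\zeta_j$ is rejected with probability one. So $r_{\rm adv}=1$.

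(c) Write $g\le^*g'$ if $g(t)\le g'(t)$ for all large $t$. Under the continuum hypothesis there are integer-valued functions $g_\alpha$, $\alpha<\omega_1$, with $g_\alpha(t)>t$, that increase in $\le^*$ and are such that every integer-valued function is $\le^*$ one of them. Let $\rho(w)$ be the least $\alpha$ with $\nu(\cdot,w)\le^*g_\alpha$. Each set $\{\rho\le\alpha\}$ is Borel. On it, define the finite Borel function
$$\kappa_\alpha(w)=\max\{0,\ \sup_t(\nu(t,w)-g_\alpha(t))\}.$$

The expert takes $\alpha=\max_j\rho(x_j)$ and $\kappa=\max_j\kappa_\alpha(x_j)$. He uses the deadlines $a_i=g_\alpha(a_{i-1})+\kappa$.

By the Borel–Cantelli lemma, for each measure on $\Omega$ there is a function $g$ with $\nu(\cdot,w)\le^*g$ almost surely. The measure is thus concentrated on some set $\{\rho\le\alpha\}$. The procedure is Borel on the $m$-th power of such a set, so it is universally measurable.

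Compute the same two maxima over $x_0,\dots,x_m$. The expert passes unless $x_0$ is the only maximizer in one of them. By symmetry, his risk is at most $2/(m+1)$.

For the opposite statement I use two known results.

* If ZFC is consistent, so is the existence of a set $\Lambda\subset\Omega$ of cardinality $\aleph_\omega$ that meets every first category set in a countable set. It is obtained by adding $\aleph_\omega$ Cohen reals (see Bartoszyński and Judah (1995)).
* If $|\Lambda|\ge\aleph_M$ and $\Phi$ assigns a countable subset of $\Lambda$ to each subset with $M-1$ elements, then there is a set $Y\subset\Lambda$ with $M$ elements such that $y\notin\Phi(Y\setminus\{y\})$ for all $y\in Y$ (Kuratowski (1951)).

Fix an $m$-run procedure. Let $\Phi(S)$ consist of the paths in $\Lambda$ on which it passes with positive probability after some $m$-tuple of runs from $S$. By Proposition 2(c), $\Phi(S)$ is countable. Let $Q$ be uniform on the resulting set $Y$. The procedure fails whenever $x_0$ is not among the past runs, which has probability $(1-1/M)^m$. Let $M\to\infty$. ∎
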